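# Nearly Optimal Hardness of Learning States With Few Non-Clifford Gates From Exponentially Hard Module Lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

Grewal, Iyer, Kretschmer, and Liang showed that an $n$-qubit state prepared with $t$ non-Clifford gates can be learned in time $\mathrm{poly}(n,2^t)$. We prove that this exponent is optimal up to a factor $O(\log^2 t)$, assuming that worst-case module lattice problems with polynomial approximation factors require exponential quantum time. Under that assumption, learning $t$-gate states takes time $2^{\Omega(t/\log^2 t)}$, however many copies the learner uses and whatever circuit it outputs.

Assuming exponential hardness of decisional Module-LWE with polynomial modulus and uniform errors, we also construct pseudorandom states that use $O(\lambda\log^3\lambda)$ gates and withstand $2^\lambda$ time and copies. The construction uses no pseudorandom function. It rests on a new observation: lattice signatures, attached in superposition, computationally dephase the messages that they sign. The same assumption yields quasilinear-size pseudorandom isometries, and $n$-qubit pseudorandom states in one-dimensional depth $\log n\cdot\mathrm{poly}(\log\log n)$ with ancillas.

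## 1 Introduction

To *learn* a quantum state is to turn copies of it into a classical description from which it can be prepared again. Grewal, Iyer, Kretschmer, and Liang [GIKL25] gave an algorithm that learns any $n$-qubit state made from Clifford gates and $t$ single-qubit non-Clifford gates, to trace distance $\varepsilon$, in time $\mathrm{poly}(n,2^t,1/\varepsilon)$. Polynomial-time learning therefore reaches $t=O(\log n)$. Can a better algorithm reach much further?

As evidence that it cannot, [GIKL25] observed that a $2^{o(t)}$-time learner would rule out linear-size pseudorandom states with exponential security, which they acknowledged to be a strong assumption. The usual route to such states passes through pseudorandom functions (PRFs). To our knowledge, no PRF of size $\lambda^{1+o(1)}$ that withstands $2^\lambda$ queries has been based on a standard lattice problem. The generic construction [GGM86] has size about $\lambda^2$, which gives a learning lower bound of only about $2^{\sqrt t}$.

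We avoid PRFs altogether and obtain a nearly matching lower bound from a worst-case assumption.

**Theorem 1.1** (Informal version of Corollary 4.2). *Suppose that, for some fixed rank, approximating the shortest independent vectors problem on module lattices over power-of-two cyclotomic rings to polynomial factors requires quantum time exponential in the dimension. Then learning states prepared by $t$ Clifford+$T$ gates requires time $2^{\Omega(t/\log^2t)}$. In particular, no $\mathrm{poly}(n)$-time algorithm learns all $n$-qubit states with $t=\omega(\log n\,(\log\log n)^2)$ non-Clifford gates.*

The hard states have only $t$ gates *in total*. The learner may measure as many copies as its running time allows, and may output any circuit. Its success probability and the fidelity of its output need only be the reciprocal of its running time.

### 1.1 Our Contributions

Behind Theorem 1.1 is an unconditional reduction (Theorem 4.1). A learner for states with $O(N\log^2N)$ gates solves the Module-SIS problem in degree $N$, with polynomial overhead.

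Our second result constructs, up to logarithmic factors, the pseudorandom states whose existence [GIKL25] had to assume.

**Theorem 1.2** (Informal version of Theorem 6.4). *Suppose that decisional Module-LWE, with polynomial modulus and uniform errors, is exponentially hard for quantum circuits. Then there are pseudorandom states with $O(\lambda\log^3\lambda)$ gates, against which circuits of size $2^\lambda$ have advantage at most $2^{-\lambda}$. With $O(n\log\lambda)$ further gates, one obtains pseudorandom isometries on $n\le2^\lambda$ input qubits that are equally secure under adaptive forward queries.*

The gate count is optimal up to the factor $\log^3\lambda$. If such states used only $o(\lambda)$ non-Clifford gates, the learner of [GIKL25] followed by a swap test would break them in time $2^{o(\lambda)}$.

Exponential security lets us work with blocks of nearly logarithmic size, which has a consequence for shallow circuits.

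**Theorem 1.3** (Informal version of Theorem 7.1). *Under the assumption of Theorem 1.2, nearest-neighbor circuits on a line, with ancillas, prepare $n$-qubit pseudorandom states in depth $\log n\cdot\mathrm{poly}(\log\log n)$.*

Depth $O(\log n)$ is impossible, because the output then has too little entanglement [ABF+24].

The formal statements also cover lattice problems of hardness $2^{N/\mathrm{polylog}N}$, at the cost of further logarithmic factors. We do not obtain the exact bound $2^{\Omega(t)}$. We claim a worst-case foundation only for Theorem 1.1.

### 1.2 Main Ideas

**Signature states.** Consider a signature scheme in which each message, or *tag*, $y$ has a set $S_y$ of valid signatures. Our hard state is
$$|\Phi\rangle\propto\sum_y\sum_{\sigma\in S_y}|y,\sigma\rangle .$$
Making a signing algorithm deterministic normally takes a PRF. Here the superposition over *all* signatures is already a fixed pure state, determined by the public key. For a suitable lattice scheme, the secret key prepares it to exponential accuracy with a constant number of ring multiplications.

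**A learner repairs a puncture.** Given an SIS instance, we can create a key that signs every tag except one, $y^*$. A signature on $y^*$ would solve the instance. With this key we prepare $|\Phi\rangle$ with one branch missing. If there are many more tags than copies, the learner cannot notice the missing branch. Its hypothesis therefore puts weight on that branch, and measuring the hypothesis forges a signature.

**Unforgeability hides phases.** An algorithm that detects the sign of the branch $y^*$ must be able to move amplitude into it from the other branches. That again is a forgery. Randomizing the signs one at a time, we find that copies of $|\Phi\rangle$ look like a symmetrized list of independent classical tags, each with its signature state attached.

**From classical tags to Haar randomness.** We now take the tags to be LWE ciphertexts of a random seed. The seed is expanded into a Pauli operator, which masks the signature register. Once the tags behave classically, security for classical samples replaces the tags and masks by uniform strings. The resulting experiment is statistically close to the Haar-random one.

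### 1.3 Related Work

The closest lower bound is due to Zhao, Lewis, Kannan, Quek, Huang, and Caro [ZLK+24]. Assuming that Ring-LWE has no subexponential quantum algorithm, they state an $\exp(\Omega(G))$ time bound for learning states with $\tilde O(G)$ gates. Their formal result (Theorem 15) gives the learner a number of copies that is *polynomial* in the security parameter of an underlying PRF-based state. The learner of [GIKL25] uses exponentially many copies in $t$, and a matching bound has to allow for this. Theorem 1.1 does so. Recent algorithms learn *typical* circuits with linearly many $T$ gates [AJEB26, Hau26], which is consistent with our worst-case bound.

Pseudorandom states were introduced in [JLS18], and pseudorandom isometries in [AGKL24]. The standard constructions of these objects and of pseudorandom unitaries use PRFs or pseudorandom permutations [BS19, MH25, SHH25]. Linear-size PRFs are known with weaker security [IKOS08, FLY22]. The direct Ring-LWE construction of [BPR12] needs a modulus exponential in the input length. Exponentially secure PRFs of linear or quasilinear size have been proposed as direct conjectures [MV15, BIP+18].

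In one dimension, [SHH25] achieves polylogarithmic depth. Arunachalam, Huang, and Sinha [AHS26] identify logarithmic depth as the natural threshold. They note that it might be approached given PRFs of linear one-dimensional depth. Theorem 1.3 approaches it without them.

Our signature scheme is assembled from known parts: punctured lattice trapdoors [ABB10, Boy10, MP12] and the sampler of Lyubashevsky and Wichs [LW15]. Signatures were used for classical learning lower bounds by Angluin and Kharitonov [AK95]. The dephasing argument is a many-copy relative of the equivalence between detecting interference and mapping between branches, due to Aaronson, Atia, and Susskind [AAS20].

## 2 Preliminaries

Logarithms are base two. Our constructions use Clifford+$T$ gates and ancillas initialized to $|0\rangle$. Adversarial circuits may use arbitrary two-qubit gates. We fix a module rank $d\ge1$, on which all implicit constants may depend. The case $d=1$ gives Ring-SIS and Ring-LWE. Asymptotic parameters are always sufficiently large.

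### 2.1 Rings and Arithmetic

Let $N$ be a power of two, $R=\mathbb Z[X]/(X^N+1)$, and $R_q=R/qR$. Write $\|\cdot\|_\infty$ for the largest absolute value of a coefficient, so that $\|fg\|_\infty\le N\|f\|_\infty\|g\|_\infty$. Let $\mathcal B(a,b)\subset R$ consist of the polynomials with all coefficients in $[a,b)$, and let $\mathcal B(b)=\mathcal B(0,b)$. Set
$$k=24d,\qquad \Delta=8dN^3,\qquad p=N^8 .$$
Let $W=O(N^4)$ be the least power of two that is at least $4kN\Delta$. Let $q$ be the largest prime below $p$ with $q\equiv5\pmod 8$. For large $N$, we have $q>p/2$.

**Fact 2.1** ([LN17]). *Every nonzero $f\in R$ with $\|f\|_\infty<\sqrt{q/2}$ is a unit in $R_q$.*

Packing coefficients into an integer reduces multiplication in $R_q$ or $R_p$ to one multiplication of $O(N\log N)$-bit integers, followed by coefficientwise operations. This gives the following bounds.

**Fact 2.2** ([HvdH21, SS71]). *Multiplication in $R_q$ or $R_p$ has Boolean circuits of size $O(N\log^2N)$. It also has circuits of size $N\,\mathrm{polylog}N$ and depth $\mathrm{polylog}N$.*

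We implement Boolean circuits exactly with Toffoli gates and uncompute their workspace.

### 2.2 Lattice Problems

**Definition 2.3.** In $\mathsf{SIS}_N$, the input is a uniform $\bar A\in R_q^{d\times(k+1)}$. The goal is to find a nonzero $z\in R^{k+1}$ with $\bar Az=0$ and $\|z\|_\infty\le W$.

In $\mathsf{LWE}_N$, the goal is to distinguish $(\bar A,\bar A^{\mathsf T}s+e)$ from a uniform pair. Here $\bar A\in R_p^{d\times(k+1)}$, $s\in\mathcal B(N)^d$, and $e\in\mathcal B(N)^{k+1}$ are independent and uniform.

The worst-case problem $\mathsf{ModSIVP}_\gamma$ asks for $dN$ linearly independent vectors in a given rank-$d$ module lattice over $R$, with maximum length within a factor $\gamma$ of optimal.

**Fact 2.4** ([LS15, Theorem 3.6]). *For some $\gamma=\mathrm{poly}(N)$, there is a randomized polynomial-time reduction from $\mathsf{ModSIVP}_\gamma$ to solving $\mathsf{SIS}_N$ with non-negligible probability.*

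The cited theorem requires $q\ge\beta\sqrt{dN}\cdot\omega(\log N)$, where $\beta$ bounds the Euclidean norm of a solution. We have $\beta=O(N^5)$ in both the coefficient and canonical embeddings, so it applies.

Our pseudorandomness results use the following assumption, which has a constant parameter $\alpha\ge0$. The introduction describes the case $\alpha=0$.

**Assumption 2.5.** There is a $c>0$ such that, for all large powers of two $N$, quantum circuits of size $2^{cN/\log^\alpha N}$ have advantage at most $2^{-cN/\log^\alpha N}$ for $\mathsf{LWE}_N$.

We use secrets and errors of magnitude $N$ because much smaller secrets admit slightly subexponential attacks [KF15]; see also [GHH26]. Taking $\alpha>0$ leaves room for speedups of this kind.

A standard combination of modulus switching and the dual attack relates the two problems.

**Lemma 2.6.** *An algorithm that solves $\mathsf{SIS}_N$ with probability $\varepsilon$ yields a distinguisher for $\mathsf{LWE}_N$ with advantage at least $3\varepsilon/4$, at additional cost $\mathrm{poly}(N)$.*

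*Proof.* Given $(\bar A,b)$, replace each coefficient $a\in[0,p)$ of $\bar A$ by $\lfloor(qa+j)/p\rfloor$, with a fresh uniform $j\in[0,q)$. The resulting matrix $\bar A'$ is uniform modulo $q$. Over the integers, $p\bar A'=q\bar A+F$ with $\|F\|_\infty<p$.

Run the solver on $\bar A'$. Accept if it returns a valid solution $z$ and the constant coefficient of $z^{\mathsf T}b$ lies in $(-p/8,p/8)$ modulo $p$.

A valid $z$ satisfies $\bar Az\equiv-Fz/q\pmod p$, and $\|Fz/q\|_\infty\le2(k+1)NW=O(N^5)$. In the LWE case, $z^{\mathsf T}b=(\bar Az)^{\mathsf T}s+z^{\mathsf T}e$ therefore has coefficients $O(N^7)$, and we accept. In the uniform case, the constant coefficient is uniform on a subgroup of $\mathbb Z_p$ of index at most $W$. We then accept with conditional probability at most $1/4$. ∎

### 2.3 Learners and Pseudorandom Isometries

**Definition 2.7** (Learner). A *learner of cost $Q$* for $t$-gate states receives at most $Q$ copies of a state $|\psi\rangle$, prepared by at most $t$ gates on at most $2t$ qubits, and runs in time at most $Q$. With probability at least $1/Q$, it outputs a circuit whose output state $\rho$ satisfies $\langle\psi|\rho|\psi\rangle\ge1/Q$. This circuit may measure and discard qubits.

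The output of [GIKL25] can be compiled into a circuit, so cost $2^{O(t)}$ is achievable.

**Definition 2.8** (Pseudorandom isometry). An *$(n,m,\lambda)$-pseudorandom isometry* is a distribution over circuits $C$, samplable in time $\mathrm{poly}(m,\lambda)$, with two properties.

1. Except with probability $2^{-3\lambda}$, there is an isometry $V_C$ from $n$ to $m$ qubits such that $C|\varphi\rangle|0\cdots0\rangle$ is within $2^{-3\lambda}$ of $(V_C|\varphi\rangle)|0\cdots0\rangle$ for every unit vector $|\varphi\rangle$.
2. Conditioned on this event, every circuit of size $2^\lambda$ making adaptive forward queries has advantage at most $2^{-\lambda}$ in distinguishing $V_C$ from a Haar-random isometry. A query counts as one gate.

When $n=0$, each query supplies a copy of a fixed state, and we speak of a *pseudorandom state*.

## 3 Signature States

### 3.1 The Signature Scheme

Put $\eta=q^{-N/4}\le2^{-N}$. Call $A\in R_q^{d\times k}$ *regular* if, for every $c\in R_q^d$,
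$$\Pr_{r\in\mathcal B(N)^k}[Ar=c]\in(1\pm\eta)\,q^{-dN}.$$

**Lemma 3.1.** *A uniform $A$ is regular except with probability $q^{-N/2}$.*

*Proof.* Write $P_A(c)$ for the probability above. For distinct $r,r'\in\mathcal B(N)^k$, some entry of $r-r'$ is a unit by Fact 2.1, so $A(r-r')$ is uniform. Hence
$$\mathbf E_A\sum_c\big(P_A(c)-q^{-dN}\big)^2=\Pr_{A,r,r'}[Ar=Ar']-q^{-dN}\le N^{-kN}\le q^{-3dN}.$$
If $A$ is not regular, the sum exceeds $\eta^2q^{-2dN}$. Apply Markov's inequality. ∎

A *cell* is a set $Nr+\mathcal B(N)^k$ with $r\in R^k$. The box $\mathcal B(\Delta,W-\Delta)^k$ is a union of cells. It contains a fraction $(1-2\Delta/W)^{kN}\ge1/2$ of $\mathcal B(W)^k$. Let $\mathcal X$ be the union of its lexicographically first $(W/N)^{kN}/4$ cells, so that
$$|\mathcal X|=W^{kN}/4 .$$
Membership in $\mathcal X$ takes coefficientwise range checks and one comparison with a fixed string, for a total of $O(N\log N)$ gates.

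For $w\in R_q^d$, let $\mathrm{dig}(w)\in\mathcal B(N)^{8d}$ list the base-$N$ digits of its coefficients, taken in $[0,q)$. Let $G=I_d\otimes(1,N,\dots,N^7)$, so that $G\,\mathrm{dig}(w)=w$.

Fix a tag length $\ell<N$. For $y\in\{0,1\}^\ell$, define
$$h_y=1+\sum_{i=1}^{\ell}y_iX^i,\qquad \tau_y=h_y^{-1}\in R_q .$$
By Fact 2.1, this inverse exists, and $\tau_y-\tau_{y'}=(h_{y'}-h_y)\tau_y\tau_{y'}$ is a unit whenever $y\ne y'$.

**Definition 3.2** (Signatures). A *public key* is a triple $(A,B,u)$, where $A$ is regular, $B\in R_q^{d\times8d}$, and $u\in R_q^d$. The set of *signatures* on $y$ is
$$S_y=\{(x,w)\in\mathcal X\times R_q^d:\ Ax+B\,\mathrm{dig}(w)+\tau_yw=u\}.$$

Apply regularity to each cell and each $w$, and sum. This gives
$$|S_y|\in(1\pm\eta)|\mathcal X| . \tag{1}$$

**Definition 3.3** (Signature states). Let $|\sigma_y\rangle$ be the uniform superposition over $S_y$. It occupies $L=O(N\log N)$ qubits. For a nonempty $Y\subseteq\{0,1\}^\ell$ and signs $f:Y\to\{\pm1\}$, define
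$$|\Phi_{Y,f}\rangle=\sum_{y\in Y}f(y)\sqrt{\nu_y}\,|y\rangle|\sigma_y\rangle,\qquad \nu_y=\frac{|S_y|}{\sum_{y'\in Y}|S_{y'}|}.$$
We omit $f$ when all signs are positive.

By (1), we have $\nu_y\in(1\pm3\eta)/|Y|$. In particular, $\nu_y\le2/|Y|$.

For $\tau\in\{0\}\cup\{\tau_y:y\in\{0,1\}^\ell\}$, a *trapdoor at $\tau$* is a matrix $\Gamma\in\mathcal B(N)^{k\times8d}$ with $B=A\Gamma-\tau G$.

**Lemma 3.4.** *Let $\Gamma$ be a trapdoor at $\tau$.*

*(a) Suppose $\tau_y\neq\tau$. For $v\in\mathcal B(W)^k$, set*
$$w=(\tau_y-\tau)^{-1}(u-Av),\qquad x=v-\Gamma\,\mathrm{dig}(w).$$
*This is a bijection from the set of $v$ for which $x\in\mathcal X$ onto $S_y$.*

*(b) Suppose $\tau_y=\tau$ and $(x,w)\in S_y$. Then $(x+\Gamma\,\mathrm{dig}(w),-1)$ solves $\mathsf{SIS}_N$ on the matrix $[A\mid u]$.*

*Proof.* Under the substitution $v=x+\Gamma\,\mathrm{dig}(w)$, the equation defining $S_y$ becomes
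$$Av+(\tau_y-\tau)w=u .$$
Also $\|\Gamma\,\mathrm{dig}(w)\|_\infty\le8dN^3=\Delta$, so $x\in\mathcal X$ implies $v\in\mathcal B(W)^k$. In case (a), the equation determines $w$ uniquely from $v$. In case (b), it reads $Av=u$. ∎

### 3.2 Preparation in Quasilinear Size

> **Algorithm 1: Preparing a signature state**
>
> **Input:** A public key, a trapdoor $\Gamma$ at $0$, and a circuit that exactly prepares the uniform superposition over $Y$, with clean workspace.
>
> 1. Prepare the uniform superposition over $y\in Y$. Use Hadamard gates to prepare the uniform superposition over $v\in\mathcal B(W)^k$.
> 2. Compute $w=h_y(u-Av)$ in a new register.
> 3. Replace $v$ by $x=v-\Gamma\,\mathrm{dig}(w)\bmod W$.
> 4. Let $U$ be the circuit of Steps 1–3. Apply one round of amplitude amplification to $U|0\cdots0\rangle$, marking the basis states with $x\in\mathcal X$.

**Lemma 3.5.** *If the circuit for $Y$ has $g$ gates, then Algorithm 1 has $O(g+N\log^2N)$ gates. Its output is within $O(\eta)$ of $|\Phi_Y\rangle|0\cdots0\rangle$.*

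*Proof.* A coefficient that wraps around in Step 3 lands outside $[\Delta,W-\Delta)$. Reduction modulo $W$ therefore does not affect which terms are marked. By Lemma 3.4(a),
$$U|0\cdots0\rangle=\sin\theta\,|\Phi_Y\rangle|0\cdots0\rangle+\cos\theta\,|\mathrm{unmarked}\rangle .$$
By (1), $\sin^2\theta\in(1\pm\eta)/4$, so $\theta=\pi/6+O(\eta)$. Step 4 replaces $\theta$ by $3\theta=\pi/2+O(\eta)$.

The circuit uses $U$ or $U^\dagger$ three times, together with a membership test and a reflection about the all-zero state. Steps 2 and 3 perform $O(1)$ ring multiplications. The gate bound follows from Fact 2.2. ∎

### 3.3 Puncturing

**Lemma 3.6.** *Fix a regular $A$, a vector $u$, a set $Y$ with $|Y|\ge2$, a tag $y^*\in Y$, and signs $f$ on $Y\setminus\{y^*\}$. Suppose an algorithm receives $(A,B,u)$ and $Q$ copies of $|\Phi_{Y\setminus\{y^*\},f}\rangle$, and outputs an element of $S_{y^*}$ with probability $\delta$ when $B$ is uniform. Then $\mathsf{SIS}_N$ on $[A\mid u]$ can be solved with probability at least $\delta/4$, using one call to the algorithm and $\mathrm{poly}(Q,2^\ell,N)$ further operations.*

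*Proof.* Choose $\Gamma$ uniformly and set $B=A\Gamma-\tau_{y^*}G$. By regularity, every value of $B$ occurs with at least $(1-\eta)^{8d}\ge1/2$ times its uniform probability.

To make a copy, begin with a uniform superposition over $\{0,1\}^\ell\times\mathcal B(W)^k$. Measure whether $y\in Y\setminus\{y^*\}$, and apply the sign $f(y)$, using lookup tables for both. Apply the map of Lemma 3.4(a), and measure whether $x\in\mathcal X$.

Both tests pass with probability at least $2^{-\ell}/5$, and they leave exactly the required state. With $O(Q2^\ell)$ attempts, we obtain $Q$ copies with probability at least $1/2$, for every $\Gamma$. These copies depend on $\Gamma$ only through $B$. Run the algorithm on them and apply Lemma 3.4(b). ∎

## 4 Solving SIS Reduces to Learning

**Theorem 4.1.** *There is a function $t(N)=O(N\log^2N)$ with the following property. If $t(N)$-gate states have a learner of cost $Q$, where $N\le Q\le2^{N/10}$, then $\mathsf{SIS}_N$ can be solved with probability at least $2/3$ in quantum time $\mathrm{poly}(Q)$.*

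*Proof.* Let $K=2^\ell$ be the least power of two that is at least $2^{15}Q^5$. Then $\ell<N$. Take $Y=\{0,1\}^\ell$, and fix any public key.

*The learner applies to the signature state.* Since $A$ is regular, each column of $B$ has a preimage in $\mathcal B(N)^k$. Thus a trapdoor at $0$ exists. We will not need to find it. By Lemma 3.5, some state with $t(N)$ gates is within $O(\eta)$ of $|\Phi_Y\rangle|0\cdots0\rangle$. We omit these zeros from now on.

We have $Q\eta=o(1/Q)$. So, on copies of $|\Phi_Y\rangle$, with probability at least $1/(2Q)$, the learner outputs a hypothesis $\rho$ satisfying
$$\langle\Phi_Y|\rho|\Phi_Y\rangle\ge F:=1/(2Q).$$

*A good hypothesis signs many tags.* Let $\xi_y$ be the probability that measuring $\rho$ in the computational basis gives an element of $\{y\}\times S_y$. Call $y$ *heavy* if $\xi_y\ge F/(8K)$, and let $H$ be the number of heavy tags. Measurement cannot decrease fidelity. Therefore
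$$\sqrt F\le\sum_y\sqrt{\nu_y\xi_y}\le K\sqrt{\frac2K\cdot\frac F{8K}}+\sqrt{\frac{2H}K}=\frac{\sqrt F}2+\sqrt{\frac{2H}K},$$
where we applied Cauchy–Schwarz to the heavy tags. Hence $H/K\ge F/8$. An independent uniform tag $y^*$ is thus heavy for the learner's output with probability at least $1/(32Q^2)$.

*The learner does not notice a puncture.* For each $y^*$, the trace distance between $|\Phi_Y\rangle^{\otimes Q}$ and $|\Phi_{Y\setminus\{y^*\}}\rangle^{\otimes Q}$ is
$$\sqrt{1-(1-\nu_{y^*})^Q}\le\sqrt{2Q/K}\le\frac1{128Q^2}.$$
Whether $y^*$ is heavy is a property of the learner's classical output. So if the learner receives the punctured copies, $y^*$ is still heavy with probability at least $1/(64Q^2)$. Running and measuring its hypothesis then gives a signature on $y^*$ with probability at least
$$\frac1{64Q^2}\cdot\frac F{8K}=\Omega(Q^{-8}).$$

This holds for every public key. Given an instance $[A\mid u]$ with $A$ regular, choose $y^*$ uniformly and apply Lemma 3.6. We find a solution with probability $\Omega(Q^{-8})$. Solutions can be checked, so $O(Q^8)$ repetitions raise the probability to $0.9$. Lemma 3.1 completes the proof. ∎

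**Corollary 4.2.** *Fix $\alpha\ge0$. Suppose either that $\mathsf{ModSIVP}_\gamma$, with $\gamma$ as in Fact 2.4, requires quantum time $2^{\Omega(N/\log^\alpha N)}$, or that Assumption 2.5 holds. Then every learner for $t$-gate states has cost $2^{\Omega(t/\log^{2+\alpha}t)}$. Moreover, $n$-qubit states with $\omega(\log n\,(\log\log n)^{2+\alpha})$ gates cannot be learned in $\mathrm{poly}(n)$ time.*

*Proof.* By Fact 2.4 or Lemma 2.6, either hypothesis implies that $\mathsf{SIS}_N$ requires time $2^{\Omega(N/\log^\alpha N)}$. For the first claim, apply Theorem 4.1 to the largest power of two $N$ with $t(N)\le t$.

For the second, fix $\epsilon>0$ and take $n=\lceil2^{\epsilon N/\log^\alpha N}\rceil$. The permitted number of gates is then $\omega(N\log^2N)$. Padding with zeros gives a learner for $t(N)$-gate states of cost $2^{O(\epsilon N/\log^\alpha N)}$. For small enough $\epsilon$, this contradicts the first claim. ∎

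## 5 Signatures Hide Relative Phases

We next show that a signature state is indistinguishable from one with independent random signs on its tags. The set $Y$ is arbitrary and may be known to the distinguisher.

**Theorem 5.1.** *There is a constant $C_0$ for which the following holds. Let $\log N\le\ell<N$ and $Q\le2^\ell$, and let $Y\subseteq\{0,1\}^\ell$ have size $K\ge2$. Suppose circuits of size $2^{C_0\ell}$ solve $\mathsf{SIS}_N$ with probability at most $\varepsilon$. Choose a uniform public key and uniform signs $f$. Then a circuit of size $2^\ell$, given the public key, distinguishes $|\Phi_Y\rangle^{\otimes Q}$ from $|\Phi_{Y,f}\rangle^{\otimes Q}$ with advantage*
$$O\big(\sqrt{QK\varepsilon}+Q^{3/2}/\sqrt K\big).$$

*Proof.* Randomize the $K$ signs one at a time. Consider the step for the tag $y^*$, and fix all other signs. For now, also fix the public key.

Write the state as $|\phi_0\rangle\pm|\phi_1\rangle$, where $|\phi_1\rangle=\sqrt{\nu_{y^*}}|y^*\rangle|\sigma_{y^*}\rangle$. Expand
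$$(|\phi_0\rangle\pm|\phi_1\rangle)^{\otimes Q}=\sum_{j=0}^Q(\pm1)^j|\Psi_j\rangle=|\Psi_{\rm even}\rangle\pm|\Psi_{\rm odd}\rangle ,$$
where $|\Psi_j\rangle$ collects the terms with exactly $j$ factors $|\phi_1\rangle$. These vectors are orthogonal, and their squared norms form the binomial distribution with parameters $Q$ and $\nu_{y^*}\le2/K$. Consequently,
$$\|\Psi_{\rm odd}\|\le\sqrt{2Q/K},\qquad\|\Psi_{\rm even}-\Psi_0\|\le2Q/K. \tag{2}$$

Append the distinguisher's workspace to these vectors. Write the distinguisher as a unitary $U$ followed by an accepting projector $\Pi_{\rm acc}$, and put $E=U^\dagger\Pi_{\rm acc}U$. Randomizing the sign changes the acceptance probability by $2\,\mathrm{Re}\langle\Psi_{\rm odd}|E|\Psi_{\rm even}\rangle$.

Let $\Pi_*$ project onto basis states in which at least one of the $Q$ registers lies in $\{y^*\}\times S_{y^*}$. Since $\Pi_*$ fixes $|\Psi_{\rm odd}\rangle$, (2) gives
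$$|\langle\Psi_{\rm odd}|E|\Psi_{\rm even}\rangle|\le\sqrt{\frac{2Q}K}\left(\|\Pi_*E\Psi_0\|+\frac{2Q}K\right). \tag{3}$$

The vector $|\Psi_0\rangle$ equals $|\Phi_{Y\setminus\{y^*\},f}\rangle^{\otimes Q}$ times a scalar of magnitude at most one. Consider the following forger on these punctured copies. It applies $U$, measures $\Pi_{\rm acc}$, applies $U^\dagger$, and measures the $Q$ registers. It finds a signature on $y^*$ with probability at least $\|\Pi_*E\Psi_0\|^2$.

Lemma 3.6 turns this forger into an SIS circuit of size $2^{O(\ell)}$. A uniform $A$ is regular with probability at least $1/2$. Averaging over public keys therefore gives
$$\mathbf E\,\|\Pi_*E\Psi_0\|^2\le8\varepsilon .$$
By (3) and Jensen's inequality, each step changes the average acceptance probability by at most $2\sqrt{2Q/K}\,(\sqrt{8\varepsilon}+2Q/K)$. Sum over the $K$ steps. ∎

## 6 Pseudorandom Isometries Without Pseudorandom Functions

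### 6.1 Tags That Carry a Mask

In this subsection the ring has a smaller power-of-two degree $M$, and $p=M^8$. We use a variant of the encryption scheme of [LPR10] in which decryption also recovers the randomness.

Choose uniform $C_1,C_3\in R_p^{d\times d}$ and $Z,Z'\in\mathcal B(M)^{d\times d}$. Set $C_2=ZC_1+Z'+M^4I$. These matrices form the *tag key*. Let $Y$ be the set of all
$$y=(y_1,y_2)=(C_1s+e_1,\ C_2s+e_2+M^5\mu), \tag{4}$$
where $s,e_1,e_2\in\mathcal B(M)^d$ and $\mu\in\mathcal B(M^2)^d$. We identify $R_p^{2d}$ with $\{0,1\}^\ell$, where $\ell=16dM\log M$.

We call $\mu$ the *seed*. Write it as $\mu_0+M\mu_1$ with $\mu_0,\mu_1\in\mathcal B(M)^d$. The vector $C_3\mu_0+\mu_1\in R_p^d$ has four times as many bits as $\mu$, so we read it as four new seeds.

Given $n'\ge M\log M$, iterate this expansion in a four-way tree until there are at least $2n'$ bits. The first $2n'$ bits specify an $n'$-qubit Pauli operator $X^aZ^b$, which we call $P_y$.

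**Lemma 6.1.** *(a) The map (4) is injective, so $P_y$ is well defined and $|Y|=M^{5dM}$. The uniform superposition over $Y$ can be prepared exactly with $O(M\log^2M)$ gates. The description of $P_y$ can be computed from $y\in Y$ with $O(n'\log M)$ gates.*

*(b) Choose a random tag key. Suppose a circuit distinguishes $Q$ independent pairs $(y,P_y)$, with $y$ uniform in $Y$, from independent uniform strings and Paulis, with advantage $\delta$. Then $\mathsf{LWE}_M$ has a distinguisher with advantage $\Omega(\delta/(Qn'))$, at additional cost $\mathrm{poly}(Q,n')$.*

*Proof.* (a) We have
$$y_2-Zy_1=(Z's+e_2-Ze_1)+M^4s+M^5\mu .$$
The term in parentheses has coefficients of magnitude at most $2dM^3+M<M^4/2$. After adding $M^4/2$ to every coefficient, we can read off $s$ and $\mu$ as blocks of binary digits. Equation (4) then gives $e_1$ and $e_2$.

To prepare the superposition, apply Hadamards to create $(s,e_1,e_2,\mu)$, compute $y$, and erase the inputs by decryption. This takes $O(1)$ ring multiplications. The expansion tree has $O(n'/(M\log M))$ nodes, each costing $O(M\log^2M)$ gates.

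(b) The pairs can be sampled from $C_1,C_2,C_3$ without knowing $Z$ or $Z'$. We make three sequences of replacements.

First, replace the $d$ rows of $C_2$ by uniform rows. Each replacement is an LWE instance whose secret is a row of $Z$.

Second, for each of the $Q$ tags, replace $(C_1s+e_1,C_2s+e_2)$ by a uniform pair. This is an LWE instance with secret $s$. The tags are now uniform and independent of the seeds.

Third, replace the output of each tree node by a uniform string, working from the roots downward. Each replacement is an LWE instance with matrix $C_3$.

There are $O(Qn')$ replacements in total, and each uses at most $2d\le k+1$ entries of an LWE sample. ∎

### 6.2 An Ideal Experiment

Let $m=\ell+L+n$, and fix any $L$-qubit states $|\sigma_y\rangle$. Take a list $(y_1,P_1),\dots,(y_Q,P_Q)$ of distinct tags and $(L+n)$-qubit Paulis. The *list experiment* first prepares
$$\frac1{\sqrt{Q!}}\sum_{\pi}\ \bigotimes_{j=1}^Q|y_{\pi(j)}\rangle|\sigma_{y_{\pi(j)}}\rangle , \tag{5}$$
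where $\pi$ ranges over permutations of $\{1,\dots,Q\}$. On the $j$th query, it joins the $j$th tensor factor to the $n$ input qubits. Controlled on the tag being $y_i$, it applies $P_i$ to the signature and the input. It returns all $m$ qubits.

Given the list and one copy of each $|\sigma_{y_i}\rangle$, this takes $\mathrm{poly}(Q,m)$ gates. To prepare (5), create a uniform superposition over $\pi$, permute the registers, and erase $\pi$ by reading the order of the tags.

We compare this experiment with a Haar-random isometry using a standard moment bound, of the kind used in [SHH25]. For a linear map $V$, write $|V\rangle\!\rangle=\sum_iV|i\rangle\otimes|i\rangle$.

**Lemma 6.2.** *Let $V:\mathbb C^{D'}\to\mathbb C^D$ be a Haar-random isometry, let $Q<D$, and put $J=\mathbf E\,(|V\rangle\!\rangle\langle\!\langle V|)^{\otimes Q}$. Let $\Pi_{\rm sym}$ project onto the symmetric subspace of $(\mathbb C^D\otimes\mathbb C^{D'})^{\otimes Q}$. Then*
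$$\frac{Q!}{(D+Q)^Q}\,\Pi_{\rm sym}\preceq J\preceq\frac{Q!}{(D-Q)^Q}\,\Pi_{\rm sym}.$$

*Proof.* First take $D'=D$. Schur–Weyl duality writes $V^{\otimes Q}=\bigoplus_\kappa V_\kappa\otimes I_{f_\kappa}$, where $\kappa$ ranges over Young diagrams with $Q$ boxes. Let $d_\kappa$ be the dimension of the representation $V_\kappa$.

Under vectorization, the symmetric subspace is the direct sum of the spaces $\mathbb C^{d_\kappa\times d_\kappa}\otimes I_{f_\kappa}$. By Schur orthogonality, $J$ acts on the $\kappa$th space as the scalar $f_\kappa/d_\kappa$. The hook-length and hook-content formulas give
$$\frac{f_\kappa}{d_\kappa}=\frac{Q!}{\prod_{(i,j)\in\kappa}(D+j-i)} ,$$
which proves both bounds. For $D'<D$, project each input factor onto $\mathbb C^{D'}$. ∎

**Lemma 6.3.** *Suppose the tags are uniform subject to being distinct, and the Paulis are independent and uniform. Then any $Q$-query algorithm distinguishes the list experiment from a Haar-random isometry with advantage $O(Q^2/2^\ell)$.*

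*Proof.* We may assume that $Q^2\le2^{\ell-1}$, that the algorithm makes exactly $Q$ queries, and that its measurements are deferred. Put $D=2^m$.

Suppose the queries are answered by linear maps $V_1,\dots,V_Q$. The accepting part of the final vector is multilinear in these maps. It therefore equals $\Lambda\bigotimes_j|V_j\rangle\!\rangle$ for a fixed linear map $\Lambda$. In the Haar experiment, the acceptance probability is $\mathrm{tr}(\Lambda J\Lambda^\dagger)$.

Now set $V_i=|y_i\rangle\otimes P_i(|\sigma_{y_i}\rangle\otimes I)$. By linearity, the accepting part in the list experiment is $\Lambda|\Xi\rangle$, where
$$|\Xi\rangle=\sqrt{Q!}\ \Pi_{\rm sym}\bigotimes_i|V_i\rangle\!\rangle .$$
For a uniform tag and a uniform Pauli, $\mathbf E\,|V_i\rangle\!\rangle\langle\!\langle V_i|=I/D$. Dropping the restriction to distinct tags only adds positive semidefinite terms. So, by Lemma 6.2,
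$$\Pr[\text{distinct}]\cdot\mathbf E\big[\,|\Xi\rangle\langle\Xi|\ \big|\ \text{distinct}\big]\preceq\frac{Q!}{D^Q}\Pi_{\rm sym}\preceq(1+Q/D)^QJ .$$
The list experiment thus accepts with at most $1+O(Q^2/2^\ell)$ times the Haar probability. The same argument applies to rejection, and the two bounds prove the lemma. ∎

### 6.3 Putting It All Together

> **Algorithm 2: A pseudorandom isometry**
>
> **Key:** A tag key in degree $M$, with $n'=L+n$. Independently, uniform $A,u,\Gamma$ in degree $N$, with $B=A\Gamma$.
>
> **Input:** An $n$-qubit state $|\varphi\rangle$.
>
> 1. Prepare $|\Phi_Y\rangle$ using Algorithm 1 and Lemma 6.1(a).
> 2. Compute the description of $P_y$ from the tag register.
> 3. Apply $P_y$ to the signature and input registers.
> 4. Uncompute Step 2, and return the tag, signature, and input registers.

**Theorem 6.4.** *Under Assumption 2.5, for all large $\lambda$ and all $0\le n\le2^\lambda$, there is an $(n,m,\lambda)$-pseudorandom isometry with*
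$$m=n+O(\lambda\log^{2+2\alpha}\lambda)\quad\text{and}\quad O(n\log\lambda+\lambda\log^{3+2\alpha}\lambda)\ \text{gates}.$$
*The difference $m-n$ depends only on $\lambda$. There is also an implementation with $(n+\lambda)\,\mathrm{polylog}\,\lambda$ gates and depth $\mathrm{polylog}(n+\lambda)$.*

*Proof.* *Parameters.* First choose $M=\Theta(\lambda\log^\alpha\lambda)$, with a sufficiently large constant. This fixes $\ell=\Theta(\lambda\log^{1+\alpha}\lambda)$, and $K=|Y|$ satisfies $2^{20\lambda}\le K\le2^\ell$.

Next choose $N=\Theta(\ell\log^\alpha\ell)$ with $N>\ell$. By Assumption 2.5 and Lemma 2.6, we can arrange that circuits of size $2^{C_0\ell}$ solve $\mathsf{SIS}_N$ with probability at most $\varepsilon=2^{-3\ell}$.

*Implementation.* Except with probability $q^{-N/2}$, the matrix $A$ is regular. Condition on this event. Algorithm 2 then implements, to error $O(\eta)$, the isometry
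$$V|\varphi\rangle=\sum_{y\in Y}\sqrt{\nu_y}\,|y\rangle\otimes P_y\big(|\sigma_y\rangle|\varphi\rangle\big).$$
Both errors are below $2^{-3\lambda}$. The gate count is $O(N\log^2N+(L+n)\log M)$, and $m-n=\ell+L$, as claimed.

For the depth bound, use the second circuit in Fact 2.2. The comparisons and reflections have logarithmic-depth circuits, and the expansion tree has $O(\log n')$ levels.

*Security.* Fix an adversary of size $2^\lambda$ that makes $Q\le2^\lambda$ queries. Each query to $V$ consumes one copy of $|\Phi_Y\rangle$ and applies an operation that depends only on the tag key. We may therefore prepare all $Q$ copies in advance. We now make five changes to the experiment.

**Step 1: Make $B$ uniform.** By regularity, its distribution changes by $O(\eta)$. The isometry $V$ depends on $\Gamma$ only through $B$.

**Step 2: Insert random signs.** Replace $|\Phi_Y\rangle$ by $|\Phi_{Y,f}\rangle$, for uniform $f$. For each fixed tag key, the adversary and the masking operations form a circuit of size at most $2^\ell$. By Theorem 5.1, the acceptance probability changes by $O(2^{-\ell/2}+Q^{3/2}/\sqrt K)$.

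**Step 3: Sample the tags classically.** Project the $Q$ copies onto distinct tags and renormalize. The discarded weight is at most $Q^2/K$, so this costs at most $Q/\sqrt K$ in trace distance.

As in [BS19], average over $f$. For two tuples of distinct tags, the product of all their signs has expectation one if the underlying sets agree, and zero otherwise. The averaged state is therefore a mixture of the states (5). Its tags are drawn independently from $\nu$, conditioned on being distinct.

Replacing $\nu$ by the uniform distribution on $Y$ costs $O(Q\eta)$. We have reached the list experiment with pairs $(y_i,P_{y_i})$.

**Step 4: Make the list uniform.** First return to $B=A\Gamma$, at cost $O(\eta)$. Using $\Gamma$, Algorithm 1 with a singleton tag set prepares $|\sigma_y\rangle$ to error $O(\eta)$, for any $y\in\{0,1\}^\ell$.

Given only the classical list, the whole experiment can thus be simulated, to error $O(Q\eta)$, by a circuit of size $2^{O(\lambda)}$. The constant in this exponent does not depend on our choice of $M$. The simulator rejects if a tag repeats, which happens with probability at most $Q^2/K$ for either distribution of lists.

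By Lemma 6.1(b) and the choice of $M$, replacing the list by a uniform one changes the simulator's acceptance probability by at most $2^{-2\lambda}$.

**Step 5: Pass to a Haar-random isometry.** Lemma 6.3 applies for each fixed public key and costs $O(Q^2/2^\ell)$.

The errors sum to $O(2^{-2\lambda})$, which is below $2^{-\lambda}$ for large $\lambda$. ∎

## 7 Pseudorandom States on a Line

We use the isometries as the tensors of a matrix product state. That random matrix product states approximate Haar moments is known [LDT25]; see also [SHH25]. We include a short proof of the estimate that we need.

**Theorem 7.1.** *Under Assumption 2.5, for all large $\lambda$ and all $\lambda^2\le n\le2^\lambda$, there is an $n$-qubit pseudorandom state with security parameter $\lambda$ that is prepared on a line of $n\,\mathrm{polylog}\,\lambda$ qubits, in nearest-neighbor depth $\lambda\,\mathrm{polylog}\,\lambda$.*

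Taking $\lambda=\lceil\log n\log\log n\rceil$ gives Theorem 1.3.

*Proof.* Let $\lambda'=C\lambda$ for a large constant $C$, and put $\chi=2^{\lambda'}$. Let $m_0=\lambda\,\mathrm{polylog}\,\lambda$ be the output length in Theorem 6.4 for security $\lambda'$ and input length $2\lambda'$.

Divide the $n$ output qubits into $r$ consecutive blocks, with lengths in $[m_0,2m_0)$. Share $\lambda'$ EPR pairs between each two neighboring blocks. In each block, apply an independent pseudorandom isometry of security $\lambda'$ to its halves of these pairs. Pad the input with zeros to reach the desired output length.

Each block, including its workspace, has $\lambda\,\mathrm{polylog}\,\lambda$ qubits and all-to-all depth $\mathrm{polylog}\,\lambda$. Any permutation of a block can be performed by neighboring swaps in depth linear in its length. The EPR pairs can be distributed in the same depth. This proves the resource bounds. The implementation errors sum to at most $r2^{-3\lambda'}$.

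For security, consider $Q\le2^\lambda$ copies. Replace the isometries by Haar-random ones, one block at a time. In each reduction, simulate the blocks already replaced by the list experiment with $|\sigma_y\rangle=|0^L\rangle$, using Lemma 6.3. The reductions have size $2^{O(\lambda)}$, with a constant independent of $C$. For large $C$, the total change is at most $2^{-2\lambda}$.

Let $\rho$ be the resulting average of $Q$ copies, and let $D_i\ge\chi^2$ be the dimension of block $i$. The state $\rho$ is the image of the tensor product of the operators $J$ from Lemma 6.2 under a completely positive map. This map contracts their input factors with the EPR pairs and zeros.

Apply the upper bound in Lemma 6.2, and expand each $Q!\,\Pi_{\rm sym}$ as a sum over permutations $\pi_i$. The bond between blocks $i$ and $i+1$ contributes $\chi^{\mathrm{cyc}(\pi_i^{-1}\pi_{i+1})-Q}$, where $\mathrm{cyc}$ counts cycles. Since
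$$\sum_\pi\chi^{\mathrm{cyc}(\pi)-Q}=\prod_{j=0}^{Q-1}(1+j/\chi)\le e^{Q^2/\chi},$$
the triangle inequality gives
$$\|\rho\|_{\rm op}\le\frac{Q!\,e^{rQ^2/\chi}}{\prod_i(D_i-Q)^Q}\le\frac{Q!}{2^{nQ}}\big(1+O(rQ^2/\chi)\big).$$

Now $\rho$ is supported on the symmetric subspace. The Haar average $\rho_{\rm Haar}$ is maximally mixed on that subspace, with eigenvalue at least $Q!/(2^n+Q)^Q$. Hence $\rho\preceq(1+O(rQ^2/\chi))\rho_{\rm Haar}$. Their trace distance is $O(rQ^2/\chi)$, which is at most $2^{-2\lambda}$ for large $C$. ∎

## 8 Open Problems

Under exponential hardness, Theorem 1.1 places the limit of polynomial-time learning between $\log n$ and $\log n\,(\log\log n)^2$ non-Clifford gates. One logarithmic factor in our construction comes from the size of the coefficients, and the other from multiplication. We never exploit the fact that Clifford gates are free.

**Question 8.1.** Does a standard assumption imply that learning states with $t$ non-Clifford gates requires time $2^{\Omega(t)}$?

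Signatures need extra output qubits, which is why our construction gives an isometry.

**Question 8.2.** Does Assumption 2.5 yield pseudorandom *unitaries* of size $\lambda\,\mathrm{polylog}\,\lambda$ and security $2^\lambda$? Does it yield classical PRFs with these parameters?
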